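\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Bd}{\mathrm{Bound}(\mathcal{C})}
\newcommand{\GS}{\mathtt{GS}}
\newcommand{\True}{\texttt{True}}
\newcommand{\False}{\texttt{False}}

\begin{document}

\title{A short proof of the compatibility checking theorem\\ for multiple control barrier functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A safety filter built from several control barrier functions (CBFs) needs one admissible input that meets all the CBF conditions. Tan and Dimarogonas test this property offline by grid refinement. We give a short, self-contained proof of their three guarantees for the test: correctness, termination under a robustness margin, and a bound on that margin when the grid size is limited. The last two require a bounded input set. All three follow from one inequality that describes the part of a cube sent to refinement. As in the original work, the safe set is compact, the CBF conditions are Lipschitz on a box around it, and the pointwise problems have optimizers. Read literally, the original statement has counterexamples, so we make its conventions explicit. Verdicts concern the given CBF conditions on the explored region, samples outside the box are projected onto it, and the size limit is below the initial grid size.
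\end{abstract}

\section{Introduction}

Most controlled systems must respect limits on both their states and their actuators. A control barrier function (CBF) encodes a state limit as an affine inequality on the input, which a quadratic program can enforce online \cite{ames}. Several state limits give several inequalities. The program then has a solution only where one admissible input meets all of them, that is, where the CBFs are compatible.

Compatibility at one state is a finite-dimensional feasibility problem, but compatibility on a region is harder to certify. For polynomial data, sum-of-squares certificates are developed in \cite{clark,isaly}. In \cite{breeden}, several CBFs are designed together under input bounds. The recent work \cite{mousavi} passes from finitely many states to their convex hull under concavity assumptions. Tan and Dimarogonas \cite{tan} require no such structure. They combine Lipschitz bounds with a grid that is refined where necessary, and their main theorem \cite[Theorem~1]{tan} is the subject of this paper. The only proof of it that we know is theirs.

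The ideas closest to our argument come from Lipschitz global optimization. Bounding a function by a cone at each sample goes back to Evtushenko \cite{evtushenko}, Piyavskii \cite{piyavskii} and Shubert \cite{shubert}. The observation that only cells with nearly critical values get split is standard in branch and bound; see, e.g., \cite{munos}. Related schemes verify Lyapunov inequalities \cite{bobiti}, positivity of black-box functions \cite{polo} and discrete-time CBFs \cite{shakhesi}. Reusing the optimal input of a sample at nearby states is the idea of \cite[Proposition~3]{tan}. We claim none of these ideas, and we use no result of these papers without proof.

In this paper, we describe the part of a cube that is sent to refinement by a single inequality and read it in both directions. Where it fails, a feasible input is at hand. Where it holds, the margin at the center of the cube is small. For a compact safe set, Lipschitz CBF conditions and solvable pointwise problems, this shows that 1) any verdict is exact on the explored region, 2) for bounded inputs, a positive margin on the bounding box forces termination, and 3) for bounded inputs, reaching a size limit below the initial grid size bounds the margin by the constant of \cite{tan}. Samples that leave the bounding box, a case not treated in \cite{tan}, are projected back onto it. Section~\ref{sec:cases} shows that the statement in \cite{tan} is false without conventions of this kind.

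\section{Preliminaries}

\textit{Notation}: $\|\cdot\|$ is the $l_\infty$ norm or the matrix norm it induces. Vectors are compared entry by entry, and $\mathbf 1$ is the vector of ones. The closed cube with center $x\in\R^n$ and size $r$ is $B(x,r)=\{y:\|y-x\|\le r/2\}$. A box is a product of compact intervals.

Let $\dot x=f(x)+g(x)u$ be a system with state $x\in\R^n$, input $u\in\U\subseteq\R^m$ and locally Lipschitz $f,g$. Fix continuously differentiable functions $h_1,\dots,h_N$ and locally Lipschitz extended class $\K$ functions $\alpha_1,\dots,\alpha_N$. The safe set is $\C=\{x:h_i(x)\ge0\ \text{for all } i\}$. Let $A(x)$ and $b(x)$ have the rows
\[
\nabla h_i(x)^\top g(x)\quad\text{and}\quad \nabla h_i(x)^\top f(x)+\alpha_i(h_i(x)),
\]
respectively, and put $\K(x)=\{u\in\U:A(x)u+b(x)\ge0\}$.

\begin{definition}
The CBFs are \emph{compatible on} a set $\D$ if $\K(x)\ne\emptyset$ for each $x\in\D$. They are \emph{robustly compatible on $\D$ with level} $\eta>0$ if for each $x\in\D$ some $u\in\U$ satisfies $A(x)u+b(x)\ge\eta\mathbf 1$.
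\end{definition}

These are the verification problems (7) and (8) of \cite{tan}. Compatibility on some open set containing $\C$ establishes \cite[Definition~1]{tan}. The margin at a state is
\begin{equation}\label{eq:c}
c(x)=\max\{t: A(x)u+b(x)\ge t\mathbf 1,\ u\in\U\}.
\end{equation}
Thus $\K(x)=\emptyset$ if $c(x)<0$, and level $\eta$ on $\D$ means $c\ge\eta$ on $\D$.

\begin{assumption}\label{as:C}
$\C$ is nonempty and compact.
\end{assumption}

Fix an initial size $r_0>0$. Let $\Bd$ be the smallest box containing $\C$, widened by $r_0/2$ on every side. Let $\X$ be any box containing $\Bd$. The setting of \cite{tan} is $\X=\Bd$.

\begin{assumption}\label{as:L}
There are constants $L_A,L_b\ge0$ with
\begin{equation}\label{eq:lip}
\begin{aligned}
\|A(y)-A(x)\|&\le L_A\|y-x\|,\\
\|b(y)-b(x)\|&\le L_b\|y-x\|
\end{aligned}
\end{equation}
for all $x,y\in\X$. For each $x\in\X$, the maximum in \eqref{eq:c} is attained at an input $u^\star(x)$.
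\end{assumption}

The algorithm of \cite{tan} presupposes these constants and optimizers. The optimizers exist whenever $\U$ is nonempty and compact. Convexity of $\U$, also assumed in \cite{tan}, is not needed here.

\section{Proposed proof}

\subsection{Grid sampling with $n$-cubes}

For a nonempty bounded set $S$, let $z$ be the center of the smallest box containing $S$, and define
\[
\GS(S,r)=\{(p,r):p\in z+r\mathbb Z^n,\ B(p,r)\cap S\ne\emptyset\}.
\]
This is the output of \cite[Algorithm~1]{tan}. That algorithm first restricts $p$ to the box around $S$ widened by $r/2$, but $B(p,r)\cap S\neq\emptyset$ already implies this restriction.

The lattice cubes tile $\R^n$, and a bounded set meets only finitely many of them. So $\GS(S,r)$ is finite, and the omitted cubes form a closed set disjoint from $S$. Hence \emph{the selected cubes cover a neighborhood of $S$}.

\subsection{The verification algorithm and its guarantees}

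Put $\ell(x)=L_A\|u^\star(x)\|+L_b$ and $\rho(x)=2c(x)/\ell(x)$, with $\rho(x)=\infty$ if $\ell(x)=0$. Algorithm~\ref{alg} restates \cite[Algorithm~2]{tan}. The cubes in $G_k$ have size $\lambda^kr_0$.

\begin{algorithm}[h]
\caption{Compatibility checking \cite{tan}}\label{alg}
\begin{algorithmic}[1]
\Require initial size $r_0>0$, factor $0<\lambda<1$
\State $k\gets0$, $G_0\gets\GS(\C,r_0)$
\While{$G_k\ne\emptyset$}
\State $G_{k+1}\gets\emptyset$
\For{each $(x,r)\in G_k$}\label{line:for}
\If{$c(x)<0$} \Return \False
\ElsIf{$\rho(x)<r$}
\State add $\GS(B(x,r)\setminus B(x,\rho(x)),\lambda r)$ to $G_{k+1}$
\EndIf
\EndFor
\State $k\gets k+1$
\EndWhile
\State \Return \True
\end{algorithmic}
\end{algorithm}

A refined center may fall outside $\Bd$, where \cite{tan} defines neither $c$ nor $\rho$. To cover this case, let $\pi:\R^n\to\X$ clip each coordinate to its range in $\X$. For $x\notin\X$, we read $A,b,\K,c,u^\star$ at $\pi(x)$. This changes nothing in $\X$, and since $\|\pi(y)-\pi(x)\|\le\|y-x\|$, \eqref{eq:lip} now holds on all of $\R^n$.

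Let $\E$ be the union of the cubes generated by a run, and call $\D=\pi(\E)\subseteq\X$ the \emph{explored region}. It contains $\E\cap\X$, which is a neighborhood of $\C$. For bounded $\U$, put $L=L_A\sup_{u\in\U}\|u\|+L_b$.

\begin{theorem}[cf.\ {\cite[Theorem~1]{tan}}]\label{thm}
Let Assumptions~\ref{as:C} and~\ref{as:L} hold, let $r_0>0$ and $0<\lambda<1$, and run Algorithm~\ref{alg} with the above reading outside $\X$.
\begin{enumerate}
\item If it returns \True, the CBFs are compatible on $\D$, and hence on an open set containing $\C$. If it returns \False, they are not compatible on $\D$.
\item If $\U$ is bounded and the CBFs are robustly compatible on $\X$ with level $\eta>0$, it returns \True\ after finitely many steps.
\item Let $\U$ be bounded and $0<\underline r<r_0$, and let the run also stop when Line~\ref{line:for} selects a pair with $r\le\underline r$. Then it ends after finitely many steps in one of three ways:
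\begin{itemize}
\item[i.] it returns \True, and the CBFs are compatible on $\D$;
\item[ii.] it returns \False, and they are not compatible on $\D$;
\item[iii.] it reaches the size limit, and they are not robustly compatible on $\D$, nor therefore on $\X$, with any level $\eta\ge\eta':=\lambda^{-1}\underline r\,L/2$.
\end{itemize}
\end{enumerate}
\end{theorem}

\begin{proof}
A pair $(x,r)$ with $c(x)\ge0$ is replaced by finitely many smaller cubes that cover $B(x,r)\setminus B(x,\rho(x))$, and by none if this set is empty. By the definition of $\rho$, this set is
\begin{equation}\label{eq:R}
R(x,r)=\{y\in B(x,r):\ c(x)<\ell(x)\|y-x\|\}.
\end{equation}

\emph{Property 1).} If \False\ is returned at $x$, then $\pi(x)\in\D$ and $\K(\pi(x))=\emptyset$. If \True\ is returned, the run has generated finitely many cubes and processed them all. Given $y\in\E$, take a \emph{smallest} such cube $B(x,r)$ containing $y$. Then $y\notin R(x,r)$, since otherwise a smaller one would contain $y$. By \eqref{eq:c}, \eqref{eq:lip} and \eqref{eq:R},
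\begin{equation}\label{eq:out}
A(y)u^\star(x)+b(y)\ge\bigl(c(x)-\ell(x)\|y-x\|\bigr)\mathbf 1\ge0 .
\end{equation}
So $u^\star(x)\in\K(y)=\K(\pi(y))$.

\emph{Properties 2) and 3).} If $k\ge1$ and $G_k\ne\emptyset$, then $R(x,r)\neq\emptyset$ for some $(x,r)\in G_{k-1}$. As $\ell\le L$, \eqref{eq:R} gives
\begin{equation}\label{eq:in}
c(\pi(x))=c(x)<L\lambda^{k-1}r_0/2 .
\end{equation}
In 2), $c\ge\eta$ on $\X$, which rules out \False\ and, for large $k$, rules out \eqref{eq:in}. So some $G_k$ is empty. In 3), the run cannot pass the first $k$ with $\lambda^kr_0\le\underline r$, and this $k$ is at least $1$. If it gives a verdict, 1) applies. Otherwise $G_k\ne\emptyset$, and \eqref{eq:in} gives $c(\pi(x))<\eta'$ at the state $\pi(x)\in\D$.
\end{proof}

\section{Discussions}

\subsection{Comparison with the original proof}

The proof in \cite{tan} rests on two propositions. The first establishes the covering property through bounding boxes and a case check that is left to the reader. Here it reduces to the fact that cubes tile space. The second is the perturbation estimate, whose content is the single line \eqref{eq:out}.

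Three further steps of that proof are no longer needed. First, \eqref{eq:R} removes the distinction between fully and partially checked cubes. Second, choosing a smallest cube replaces the tracking of covers through the rounds, and it does not require the cubes to be nested. Third, \eqref{eq:in} replaces both the uniform radius used for termination and the separate argument by contradiction for $\eta'$.

The shorter argument also gives slightly more. It supplies the open set that \cite[Definition~1]{tan} asks for, and it excludes the level $\eta'$ itself. In Property~2), it shows that the last round has index at most the least $k\ge0$ with $L\lambda^kr_0\le2\eta$.

\subsection{Relation to the original statement}

With $\X=\Bd$, Theorem~\ref{thm} has the three conclusions and the constant $\eta'$ of \cite[Theorem~1]{tan}. It differs from the printed statement in making three conventions explicit.

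\emph{Negative answers.} Outcomes ii and iii refer to the given $\alpha_i$ and to a state found by the run, as they do in the original proof. They do not exclude compatibility, or a higher level, on a smaller neighborhood of $\C$ (Examples~\ref{ex:1} and~\ref{ex:2}). If the state found lies in $\C$, the negative answer holds on every set containing $\C$.

\emph{Samples outside the box.} The original proof applies bounds assumed on $\Bd$ at every sample. On a run whose samples stay in $\Bd$, the projection has no effect on the algorithm. It can also be avoided altogether. Each initial cube meets $\C$ and each later cube meets its parent, so all cubes lie within distance $\sum_k\lambda^kr_0=r_0/(1-\lambda)$ of $\C$. If $\X$ contains all points within this distance, then $\D=\E$, and Theorem~\ref{thm} applies to the algorithm with no projection. With neither the projection nor a larger box, Properties~2) and~3) fail (Example~\ref{ex:2}).

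\emph{The size limit.} The original proof uses $\underline r<r_0$ without listing it as a hypothesis. It cannot be dropped (Example~\ref{ex:3}).

\section{Case studies}\label{sec:cases}

The examples below justify the conventions and are not used in the proof. In all of them $n=m=N=1$, $h(x)=1-x^2$, $\alpha(s)=s$ and $\U=[-\frac12,\frac12]$, so that $\C=[-1,1]$.

\begin{example}\label{ex:1}
Let $\dot x=u$, so $c(x)=1+|x|-x^2$. Take $r_0=3$ and $\lambda=\frac23$. Then $\Bd=[-\frac52,\frac52]$ and $G_0=\{(0,3)\}$. Any valid $L_b$ is at least $5$, so $\rho(0)\le\frac25$ and $(2,2)\in G_1$. Since $c(2)=-1$, the answer is \False, and no sample has left $\Bd$. Yet $c\ge\frac14$ on the initial cube $[-\frac32,\frac32]$. Thus \False\ refutes neither the existential condition of \cite[Definition~1]{tan} nor compatibility on the union of the initial cubes, which is the region named in \cite{tan}.
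\end{example}

\begin{example}\label{ex:2}
Let $\dot x=-\frac{7}{18}x-\frac1{162}x^3$, so $c(x)=b(x)=(1-x^2/9)^2$. Take $r_0=2$ and $\lambda=\frac12$. Then $c\ge\frac{25}{81}$ on $\Bd=[-2,2]$, and $(2,2)\in G_0$. Since $L_b\ge|b'(2)|=\frac{40}{81}$, we have $\rho(2)\le\frac54$ and $(3,1)\in G_1$. Suppose $c$ is evaluated by its formula, without projection. Then $\rho(3)=0$, so each pair $(3,r)$ produces $(3,r/2)$. As $c$ is never negative, the run does not terminate. It also reaches every size limit $\underline r<r_0$, although $\eta'<\frac{25}{81}$ for small $\underline r$.

With $r_0=6$ instead, $G_0=\{(0,6)\}$, $\rho(0)\le\frac{81}{20}$ and $(3,3)\in G_1$. The centers of the same endless chain now lie in $\Bd=[-4,4]$. So even with projection, outcome iii does not bound the level on the smaller neighborhood $(-2,2)$ of $\C$.
\end{example}

\begin{example}\label{ex:3}
Let $\dot x=-x/2$, so $c\equiv1$. Take $L_A=0$ and any $L_b=L>0$. If $\underline r=r_0$, the run stops at the size limit at once, although $\eta'<1$ for small $L$. If $\underline r=\lambda r_0$, it reaches the limit exactly when $2/L<r_0$, that is, when $\eta'>1$. Hence the constant $\eta'$ in Theorem~\ref{thm} cannot be reduced by any fixed factor.
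\end{example}

\section{Conclusions}

Under Assumptions~\ref{as:C} and~\ref{as:L} and the stated conventions, the three guarantees of \cite{tan} follow from the description \eqref{eq:R} of the refined set. A state outside this set inherits the input of the center, which gives correctness. For bounded inputs, a state inside it bounds the margin of the center, which gives termination and the level $\eta'$.

\begin{thebibliography}{99}

\bibitem{ames} A.~D. Ames, S.~Coogan, M.~Egerstedt, G.~Notomista, K.~Sreenath, and P.~Tabuada, ``Control barrier functions: Theory and applications,'' in \emph{Eur. Control Conf.}, 2019, pp.~3420--3431.

\bibitem{clark} A.~Clark, ``Verification and synthesis of control barrier functions,'' in \emph{IEEE Conf. Decis. Control}, 2021, arXiv:2104.14001.

\bibitem{isaly} A.~Isaly, M.~Ghanbarpour, R.~G. Sanfelice, and W.~E. Dixon, ``On the feasibility and continuity of feedback controllers defined by multiple control barrier functions,'' \emph{IEEE Trans. Autom. Control}, vol.~69, no.~11, 2024.

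\bibitem{breeden} J.~Breeden and D.~Panagou, ``Compositions of multiple control barrier functions under input constraints,'' in \emph{Amer. Control Conf.}, 2023, arXiv:2210.01354.

\bibitem{mousavi} S.~S. Mousavi, X.~Tan, and A.~D. Ames, ``From vertices to convex hulls: Certifying set-wise compatibility for CBF constraints,'' arXiv:2601.12885, 2026.

\bibitem{tan} X.~Tan and D.~V. Dimarogonas, ``Compatibility checking of multiple control barrier functions for input constrained systems,'' in \emph{IEEE Conf. Decis. Control}, 2022, pp.~939--944. Numbering follows arXiv:2209.02284.

\bibitem{evtushenko} Yu.~G. Evtushenko, ``Numerical methods for finding global extrema (case of a non-uniform mesh),'' \emph{USSR Comput. Math. Math. Phys.}, vol.~11, no.~6, pp.~38--54, 1971.

\bibitem{piyavskii} S.~A. Piyavskii, ``An algorithm for finding the absolute extremum of a function,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~12, no.~4, pp.~57--67, 1972.

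\bibitem{shubert} B.~O. Shubert, ``A sequential method seeking the global maximum of a function,'' \emph{SIAM J. Numer. Anal.}, vol.~9, no.~3, pp.~379--388, 1972.

\bibitem{munos} R.~Munos, ``Optimistic optimization of a deterministic function without the knowledge of its smoothness,'' in \emph{Adv. Neural Inf. Process. Syst.}, vol.~24, 2011.

\bibitem{bobiti} R.~Bobiti and M.~Lazar, ``Sampling-based verification of Lyapunov's inequality for piecewise continuous nonlinear systems,'' arXiv:1609.00302, 2016.

\bibitem{polo} A.~Polo-Molina, D.~Alfaya, and J.~Portela, ``A mathematical certification for positivity conditions in neural networks with applications to partial monotonicity and trustworthy AI,'' arXiv:2406.08525, 2024.

\bibitem{shakhesi} E.~Shakhesi, A.~Katriniok, and W.~P.~M.~H. Heemels, ``Counterexample-guided synthesis of robust discrete-time control barrier functions,'' arXiv:2506.13011, 2025.

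\end{thebibliography}

\end{document}
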